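\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{A Sharp Rigidity Result for Quasiconvex-like Mappings on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine when the quasiconvex-like mappings used in vector equilibrium problems can be genuinely vectorial. On a Hadamard manifold of dimension at least two, all such mappings with modulus of continuity $\omega$ are monotone along the tree of level sets of a scalar quasiconvex function if and only if $\int_0^1 dt/(\sqrt t\,\omega(t))=\infty$. Thus rigidity holds for the H\"older exponent $1/2$ and fails for every smaller one. In the rigid range, the values of all such mappings are totally ordered exactly when the manifold is not the union of two proper closed convex sets. For symmetric spaces, this means that there is no Euclidean or rank one factor.
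\end{abstract}

\section{Introduction}
Many existence theorems for the generalized vector equilibrium problem (GVEP) assume that the bifunction is \emph{quasiconvex-like} in its second variable: its value at each point of a segment is dominated, in the order of a cone, by its value at one of the end points. For single-valued mappings this is the proper quasiconvexity of Ferro~\cite{Ferro}. It is assumed by Ansari and Yao~\cite{AY} in linear spaces, and by Batista, Bento and Ferreira~\cite{BBF}, who build on the scalar theory of Colao et al.~\cite{CLMM}, on Hadamard manifolds. The obvious example is a nondecreasing curve composed with a scalar quasiconvex function. We ask whether there are essentially different examples.

The closest work we know is that of Flores-Baz\'an, Garc\'ia and Hadjisavvas~\cite{FGH}. In the linear setting, they study families of functions such that the union of any two sublevel sets is convex. For a finite family this is the above condition for the cone $\R^m_+$. They characterize it by the quasiconvexity of certain infima and sums. For a $C^1$ mapping the condition forces the gradients of the components to be parallel, but a rank bound alone does not make an image one-dimensional; see Kaufman~\cite{Kaufman}. Here we describe the mappings themselves, for set-valued mappings and arbitrary closed convex cones, and we find the exact regularity under which the description holds. To our knowledge, both the description and the threshold are new even in $\R^n$. Our counterexample adapts a construction of Bonatti and Franks~\cite{BF}, who found distinct foliations of the plane tangent to one vector field. Our rigidity statement resembles the theorems on factorization through trees of Wenger and Young~\cite{WY} and Z\"ust~\cite{Zust}, which we do not use. The application to symmetric spaces rests on theorems of Anderson~\cite{Anderson} and of Kleiner and Leeb~\cite{KL97,KL06}.

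Section~\ref{sec2} fixes the notation and collects some basic facts. Section~\ref{sec3} contains the main theorems and their proofs, and Section~\ref{sec4} contains final remarks.

\section{Notations and basic results}\label{sec2}
\subsection{Riemannian geometry}
Throughout, $M$ is a Hadamard manifold of finite dimension $n\ge2$, with distance $d$ and open balls $B(o,r)$. The geodesic segment from $x$ to $y$ is $[x,y]$. We use the following standard facts; see \cite{BH,Sakai}. Each $\exp_o$ is a diffeomorphism. The function $d(o,\cdot)^2$ is smooth, and its second derivative along unit speed geodesics is at least $2$. The distance to a closed convex set $A$ is a convex function. If $z$ is the point of $A$ nearest to $x$, then $\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle\le0$ for all $y\in A$.

\subsection{Convexity}
If $A$ is convex, $o\in\inte A$ and $w\in\overline A$, then $[o,w]\setminus\{w\}\subset\inte A$. This is seen by contracting a ball around $o$ along geodesics towards a point of $A$ close to $w$. In particular, $\inte A$ is convex, and a proper open convex subset of $M$ has proper closure.

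Let $S$ be the unit sphere of $T_oM$. The \emph{radial function} of an open convex set $A\ni o$ is
\[
\rho_A(\theta):=\sup\{t>0:\exp_o(t\theta)\in A\}\in(0,\infty],\qquad\theta\in S.
\]

\begin{lemma}\label{l:radial}
The function $\rho_A:S\to(0,\infty]$ is continuous. Given $o$ and $0<r<R$, there is $K>0$ such that $s\mapsto\rho_A(\theta(s))-Ks^2$ is concave whenever $B(o,r)\subset A\subset B(o,R)$ and $\theta$ is a geodesic of $S$ of speed at most one.
\end{lemma}
\begin{proof}
Assume first that $B(o,r)\subset A\subset B(o,R)$. Fix $\theta_0\in S$ and let $z=\exp_o(\rho_A(\theta_0)\theta_0)$. The points beyond $z$ on this ray are not in $\overline A$. Project them onto $\overline A$ and let them tend to $z$. This gives a unit vector $\nu\in T_zM$ such that $h:=\langle\nu,\exp_z^{-1}(\cdot)\rangle\le0$ on $A$. As $A$ is open, $h<0$ on $A$.

The maps $\exp_z$, with $d(o,z)\le R$, are uniformly Lipschitz on the balls of radius $2R$. Since $h<0$ on $B(o,r)$, it follows that $h(o)\le-\delta$, where $\delta>0$ depends only on $o,r,R$. Hence
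\[
h(\exp_o(t\theta_0))=h(o)\bigl(1-t/\rho_A(\theta_0)\bigr)
\]
has slope at least $\delta/R$ in $t$. The implicit function theorem gives a smooth function $\tau$ near $\theta_0$ with $\tau(\theta_0)=\rho_A(\theta_0)$ and $h(\exp_o(\tau(\theta)\theta))=0$. Thus $\rho_A\le\tau$ near $\theta_0$. The pairs $(z,\nu)$ with $r\le d(o,z)\le R$ and $h(o)\le-\delta$ form a compact set, so the Hessian of $\tau$ at $\theta_0$ is bounded by some $K=K(o,r,R)>0$.

Therefore $\rho_A$ is upper semicontinuous, and it is lower semicontinuous because $A$ is open. The continuous function $\rho_A(\theta(s))-Ks^2$ is touched from above, at each point, by a function with negative second derivative there, so it is concave. For general $A$, continuity follows from $\min\{\rho_A,R\}=\rho_{A\cap B(o,R)}$.
\end{proof}

From now on, $\Omega\subset M$ is a convex set with nonempty interior. A function $g:\Omega\to\R$ is \emph{quasiconvex} if the sets $\{g<a\}$ are convex. For such a function we write
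\[
x\preceq_g y\quad\Longleftrightarrow\quad x\text{ and }y\text{ lie in a connected subset of }\{g\ge g(x)\}.
\]
This is the order of the tree formed by the components of the superlevel sets of $g$. Joining two connected sets at $y$, we see that
\begin{equation}\label{eq:tree}
x\preceq_g y,\quad x'\preceq_g y,\quad g(x)\le g(x')\qquad\Longrightarrow\qquad x\preceq_g x'.
\end{equation}

\subsection{Set-valued mappings}
Let $\Y$ be a normed space and $C\subset\Y$ a closed convex cone. \emph{All mappings $T:\Omega\to2^{\Y}$ are assumed to have nonempty compact values.} Single-valued mappings are a special case. We define a preorder on $\Omega$ by
\[
x\le_T y\quad\Longleftrightarrow\quad T(x)\subset T(y)-C.
\]
A \emph{chain} is a set in which any two points are comparable.

A \emph{modulus} is a concave increasing homeomorphism $\omega$ of $[0,\infty)$. We call $T$ \emph{$\omega$-continuous} if, on each compact subset of $\Omega$, the Hausdorff distance satisfies $d_H(T(x),T(y))\le L\,\omega(d(x,y))$ for some $L>0$. Put
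\[
I(\omega):=\int_0^1\frac{dt}{\sqrt t\,\omega(t)}.
\]
For $\omega(t)=t^\alpha$, we have $I(\omega)=\infty$ exactly when $\alpha\ge1/2$. If $\omega(t)=\sqrt t\,\log^\beta(1/t)$ near $0$, then $I(\omega)=\infty$ exactly when $\beta\le1$.

\begin{lemma}\label{l:mod}
Let $\kappa>0$ and $\ell_k:=\omega^{-1}(\kappa2^{-k})$ for $k\ge0$. Then $\ell_{k+1}\le\ell_k/2$, and $I(\omega)<\infty$ if and only if $\sum_k2^k\sqrt{\ell_k}<\infty$.
\end{lemma}
\begin{proof}
The first claim follows from the convexity of $\omega^{-1}$. It implies that the integral over $[\ell_{k+1},\ell_k]$ lies between $(2-\sqrt2)\,2^k\sqrt{\ell_k}/\kappa$ and $4\cdot2^k\sqrt{\ell_k}/\kappa$.
\end{proof}

\section{Quasiconvex-like mappings}\label{sec3}
A mapping $T:\Omega\to2^\Y$ is \emph{$C$-quasiconvex-like} if
\begin{equation}\label{eq:qcl}
x,y\in\Omega,\quad z\in[x,y]\qquad\Longrightarrow\qquad z\le_Tx\quad\text{or}\quad z\le_Ty.
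\end{equation}
Hypothesis {\bf h3} of \cite[Theorem 3.1]{BBF} says that $F(x,\cdot)$ is $C(x)$-quasiconvex-like for each $x$. If \eqref{eq:qcl} holds and $u,v:\Omega\to\R$ are nondecreasing for $\le_T$, then
\begin{equation}\label{eq:union}
\{u<a\}\cup\{v<b\}\quad\text{is convex for all }a,b\in\R.
\end{equation}
Conversely, if two functions $u,v$ satisfy \eqref{eq:union}, then $(u,v)$ is $\R^2_+$-quasiconvex-like: take $a=u(z)$ and $b=v(z)$. In linear spaces, condition \eqref{eq:union} is the one studied in \cite{FGH}.

We say that $T$ is \emph{ordered by} $g$ if $x\preceq_gy$ implies $x\le_Ty$. We say that $T$ is \emph{scalar} if there is a continuous quasiconvex $g$ such that $x\le_Ty$ is equivalent to $g(x)\le g(y)$. When $C$ is pointed, a single-valued scalar mapping is a $C$-nondecreasing curve composed with $g$.

\begin{theorem}\label{th:rigid}
Let $I(\omega)=\infty$ and let $T:\Omega\to2^\Y$ be $\omega$-continuous. The following are equivalent:
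\begin{itemize}
\item[i)] $T$ is $C$-quasiconvex-like;
\item[ii)] $T$ is ordered by a continuous quasiconvex function $g:\Omega\to\R$.
\end{itemize}
If ii) holds, then $\inte\Omega$ is covered by countably many chains of $\le_T$. If moreover $T$ is single-valued, $\Y=\R^m$ and $C$ is pointed, then $T(\inte\Omega)$ is covered by countably many Lipschitz curves.
\end{theorem}

The condition on $\omega$ cannot be weakened on any Hadamard manifold.

\begin{theorem}\label{th:flex}
Let $I(\omega)<\infty$ and $p\in M$. There is an $\omega$-continuous $\R^2_+$-quasiconvex-like mapping $f:M\to\R^2$, whose components have bounded sublevel sets, such that the image of every neighborhood of $p$ has nonempty interior. In particular, if $p\in\inte\Omega$, then $f|_\Omega$ is not ordered by any continuous quasiconvex function.
\end{theorem}

The geometry of $M$ decides whether the tree in Theorem~\ref{th:rigid} can branch.

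\begin{theorem}\label{th:global}
Let $I(\omega)=\infty$. Consider the $\omega$-continuous $C$-quasiconvex-like mappings $T:M\to2^\Y$, with $\Y$ and $C$ arbitrary.
\begin{itemize}
\item[i)] If $\{z:z\le_Tx\}$ is bounded for each $x\in M$, then $T$ is scalar.
\item[ii)] All these mappings are scalar if and only if $M$ is not the union of two proper closed convex subsets.
\item[iii)] If $M$ is a symmetric space, all these mappings are scalar if and only if $M$ has no Euclidean de Rham factor and no de Rham factor of rank one.
\end{itemize}
\end{theorem}

We need two lemmas. The first is the main estimate. It limits how far apart the members of two families of concave graphs can be when the families cross without forming convex corners. Its proof uses two classical tools: sup-convolution and a Calder\'on--Zygmund stopping time.

\begin{lemma}\label{l:cross}
Let $0<\ell_{k+1}\le\ell_k/2$ for $k\ge0$. Let $\phi_a,\psi_b$, for $a,b\in[0,1]$, be continuous concave functions on $[0,1]$, with $\phi_a$ nonincreasing in $a$ and $\psi_b$ nondecreasing in $b$. Suppose that
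\begin{itemize}
\item[i)] $\max\{\phi_a,\psi_b\}$ is concave for all $a,b$;
\item[ii)] $\phi_a-\phi_{a+2^{-k}}\ge\ell_k$ and $\psi_{b+2^{-k}}-\psi_b\ge\ell_k$ whenever the indices lie in $[0,1]$;
\item[iii)] $\phi_0(0)<\psi_0(0)$ and $\phi_1(1)>\psi_1(1)$.
\end{itemize}
Then $\sum_k2^k\sqrt{\ell_k}<\infty$.
\end{lemma}
\begin{proof}
\emph{Step 1: regularization.} Replace each function $\phi$ of the two families by
\[
\tilde\phi(s):=\max_{t\in[0,1]}\{\phi(t)-K(s-t)^2\}.
\]
Then $\tilde\phi$ is concave and $\tilde\phi+Ks^2$ is convex. So $\tilde\phi'$ exists and is Lipschitz, with $-2K\le\tilde\phi''\le0$ almost everywhere. The operation is monotone and commutes with maxima and with adding constants, so it preserves i) and ii). Since $\tilde\phi\to\phi$ as $K\to\infty$, we can fix $K$ so that it also preserves iii). We drop the tildes.

By iii) and monotonicity, each $\phi_a-\psi_b$ is negative at $0$ and positive at $1$. Let $\sigma(a,b)\in(0,1)$ be its first zero. The function $\sigma$ is nondecreasing in each variable. By i), $\phi_a$ and $\psi_b$ have the same derivative at $\sigma(a,b)$. Hence
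\[
|\phi_a(s)-\psi_b(s)|\le K(s-\sigma(a,b))^2,\qquad s\in[0,1].
\]
For a closed square $Q=[a,a']\times[b,b']\subset[0,1]^2$, let $r(Q)$ be its side, let $J_Q:=[\sigma(a,b),\sigma(a',b')]$, and let $X(Q)$ be the length of $J_Q$. Since $\sigma(Q)\subset J_Q$, we obtain
\begin{equation}\label{eq:thin}
\phi_a(s)-\phi_{a'}(s)\le2KX(Q)^2,\quad\psi_{b'}(s)-\psi_b(s)\le2KX(Q)^2,\quad s\in J_Q.
\end{equation}
In particular, $\ell_k\le2KX(Q)^2$ for each dyadic square $Q$ of level $k$, that is, of side $2^{-k}$.

\emph{Step 2: grouping the levels.} Let $\lambda_k$ be the minimum of $X(Q)/r(Q)$ over the dyadic squares of level at most $k$. The sequence $\lambda_k$ is nonincreasing and lies in $(0,1]$. For $\lambda\in\{1,\frac12,\frac14,\dots\}$ put $N_\lambda:=\{k:\lambda/2<\lambda_k\le\lambda\}$. It suffices to prove that
\begin{equation}\label{eq:goal}
\sum_{k=k_0}^{k_1}2^k\sqrt{\ell_k}\le c\lambda\qquad\text{for }k_0=\min N_\lambda\text{ and all }k_1\in N_\lambda,
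\end{equation}
with $c$ depending only on $K$, for we can then sum over $\lambda$.

Fix $\lambda,k_0,k_1$ and put $r_0=2^{-k_0}$. By the minimality of $k_0$, some dyadic square $Q_0$ of level $k_0$ has $X(Q_0)\le\lambda r_0$. Every dyadic square $Q$ of level at most $k_1$ has $X(Q)>\lambda r(Q)/2$. As $\ell_{k_0}\le2K\lambda^2r_0^2$, each term of \eqref{eq:goal} with $k<k_0+4$ is at most $8\sqrt{2K}\lambda$. It remains to treat $k_0+4\le k\le k_1$.

\emph{Step 3: a partition.} Let $\Lambda=432$. Subdivide $Q_0$ dyadically, stopping at a square $P$ when $X(P)>\Lambda\lambda r(P)$, in which case we call $P$ \emph{heavy}, or when $P$ has level $k_1$. This gives a finite partition $\mathcal P$ of $Q_0$. Comparison with the parent square gives $X(P)\le2\Lambda\lambda r(P)$ for all $P\in\mathcal P$. Therefore
\begin{equation}\label{eq:squares}
\sum_{P\in\mathcal P}X(P)^2\le4\Lambda^2\lambda^2r_0^2.
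\end{equation}

We claim that the heavy squares have total area at most $r_0^2/36$. Extend $\sigma|_{Q_0}$ to $\R^2$ by composing it with the nearest point projection onto $Q_0$. Along each line $t\mapsto(t,t+e)$, the extension is nondecreasing, with total increment at most $\lambda r_0$. If $(t,t+e)$ lies in a heavy square of side $r$, the increment over $[t-r,t+r]$ exceeds $\Lambda\lambda r$. By the Vitali covering lemma, the compact set of such $t$ has measure at most $6r_0/\Lambda$. The lines meeting $Q_0$ have $e$ in an interval of length $2r_0$, and the claim follows.

For $k_0+4\le k\le k_1$, call a dyadic square $Q$ of level $k$ \emph{good} if its concentric triple $3Q$ lies in $Q_0$ and none of the nine squares of level $k$ in $3Q$ is contained in a heavy square. The boundary of $Q_0$ excludes at most a quarter of the squares of level $k$ in $Q_0$. The heavy squares exclude at most a fraction $9/36$. So there are at least $4^kr_0^2/2$ good squares of level $k$. If $Q$ is good, then $3Q$ is a union of members of $\mathcal P$.

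\emph{Step 4: a covering inequality.} Let $Q=[a,a+r]\times[b,b+r]$ be good of level $k$, and let $s\in J_Q$. Call $P\in\mathcal P$ \emph{active} if $P\subset3Q$ and $s\in J_P$. We claim that
\begin{equation}\label{eq:cover}
\ell_k\le\sum_{P\text{ active}}\min\{\ell_k,2KX(P)^2\}.
\end{equation}
On any other member of $\mathcal P$ in $3Q$, either $\sigma<s$ throughout or $\sigma>s$ throughout. These two kinds of squares form disjoint closed sets. Hence every segment in $3Q$ from a point with $\sigma\le s$ to a point with $\sigma\ge s$ meets an active square.

Suppose that $\sigma(a+2r,b-r)\le s$. Then $\sigma(a',b-r)\le s\le\sigma(a',b+r)$ for all $a'\in[a+r,a+2r]$. So the projections of the active squares on the first axis cover $[a+r,a+2r]$. By ii) and \eqref{eq:thin},
\[
\ell_k\le\phi_{a+r}(s)-\phi_{a+2r}(s)\le\sum_{P\text{ active}}2KX(P)^2.
\]
If instead $\sigma(a+2r,b-r)>s$, then $\sigma(a,b')\le s\le\sigma(a+2r,b')$ for all $b'\in[b-r,b]$, and the same argument applies to $\psi_b(s)-\psi_{b-r}(s)$. Truncating the terms at $\ell_k$ preserves the inequality, which proves \eqref{eq:cover}.

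\emph{Step 5: summation.} Integrate \eqref{eq:cover} over $s\in J_Q$, an interval of length at least $\lambda2^{-k}/2$, and sum over the good squares of level $k$. Each $P$ lies in at most nine of the sets $3Q$, and it is active only for $s\in J_P$. After division by $\sqrt{\ell_k}$ we get
\[
\lambda r_0^2\,2^k\sqrt{\ell_k}\le36\sum_{P\in\mathcal P}X(P)\min\Bigl\{\sqrt{\ell_k},\frac{2KX(P)^2}{\sqrt{\ell_k}}\Bigr\}.
\]
Since $\ell_{k+1}\le\ell_k/2$, summing two geometric series gives $\sum_k\min\{\sqrt{\ell_k},t^2/\sqrt{\ell_k}\}\le7t$ for all $t>0$. Together with \eqref{eq:squares}, this yields
\[
\lambda r_0^2\sum_{k=k_0+4}^{k_1}2^k\sqrt{\ell_k}\le252\sqrt{2K}\sum_{P\in\mathcal P}X(P)^2\le1008\sqrt{2K}\Lambda^2\lambda^2r_0^2.
\]
This proves \eqref{eq:goal}.
\end{proof}

Next we construct $g$. Assume that $I(\omega)=\infty$ and that $T$ is $\omega$-continuous and $C$-quasiconvex-like. The range $\bigcup_xT(x)$ is separable, because $T$ is continuous with compact values. Choose a dense sequence $(w_j)_{j\ge1}$ in it and put
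\begin{equation}\label{eq:g}
f_j(x):=-2^{-j}\min\{1,\dist(w_j,T(x)-C)\},\qquad g:=\sum_{j\ge1}f_j.
\end{equation}
We have $|f_j(x)-f_j(y)|\le2^{-j}d_H(T(x),T(y))$, so all these functions are $\omega$-continuous. Moreover,
\begin{equation}\label{eq:rep}
x\le_Ty\quad\Longleftrightarrow\quad f_j(x)\le f_j(y)\ \text{ for all }j.
\end{equation}
For the implication from right to left, approximate a point of $T(x)$ by points $w_j$ and use that $T(y)-C$ is closed. It follows that
\begin{equation}\label{eq:strict}
x\le_Ty\quad\Longrightarrow\quad0\le f_j(y)-f_j(x)\le g(y)-g(x)\ \text{ for all }j.
\end{equation}
In particular, $g$ is nondecreasing for $\le_T$, and hence quasiconvex.

\begin{lemma}\label{l:const}
Suppose that $\Omega$ is open. Let $g(o)<c$, $A=\{g<c\}$ and $U=\{\theta\in S:\rho_A(\theta)<\rho_\Omega(\theta)\}$. Put $z(\theta)=\exp_o(\rho_A(\theta)\theta)$ for $\theta\in U$. Then $U$ is open, and each $f_j\circ z$ is locally constant on $U$.
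\end{lemma}
\begin{proof}
The set $U$ is open by Lemma~\ref{l:radial}. Let $\theta:[0,1]\to U$ be a geodesic of speed at most one. The union $D$ of the segments $[o,z(\theta(s))]$ is a compact subset of $\Omega$. For $g(o)<a\le c$ put
\[
\phi^a(s):=\rho_{\{g<a\}}(\theta(s)),\qquad z_a(s):=\exp_o(\phi^a(s)\theta(s))\in D.
\]
Then $g(z_a(s))=a$, and $\phi^a(s)$ is nondecreasing and left continuous in $a$. So it suffices to prove that $f_j(z_a(0))=f_j(z_a(1))$ for $a<c$.

Suppose this fails at some $a_0<c$. Reversing $\theta$ if necessary, we have $f_j(z_{a_0}(0))<f_j(z_{a_0}(1))$. Choose $\epsilon>0$ with $g(o)+3\epsilon<a_0<c-3\epsilon$. The function $v:=g+\epsilon f_j$ is nondecreasing for $\le_T$, and $|v-g|\le\epsilon$. Pick $b_0,b_1$ with
\[
v(z_{a_0}(0))<b_0<b_1<v(z_{a_0}(1)).
\]
For $b\in[b_0,b_1]$ we have $v(o)<b<v(z_c(s))$ for all $s$. Thus $\psi^b(s):=\rho_{\{v<b\}}(\theta(s))$ is defined, and $\exp_o(\psi^b(s)\theta(s))$ is a point of $D$ at which $v=b$. The choice of $b_0,b_1$ gives
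\[
\phi^{a_0}(0)<\psi^{b_0}(0),\qquad\phi^{a_0}(1)>\psi^{b_1}(1).
\]
By left continuity, there is $a_1\in(g(o),a_0)$ with $\phi^{a_1}(1)>\psi^{b_1}(1)$.

Let $a\in[a_1,a_0]$ and $b\in[b_0,b_1]$. By \eqref{eq:union}, the open sets $\{g<a\}$, $\{v<b\}$ and their union are convex. They all contain a fixed ball around $o$. Intersect them with a ball $B(o,R)\supset D$ and apply Lemma~\ref{l:radial}. We find one constant $K$ such that $\phi^a$, $\psi^b$ and $\max\{\phi^a,\psi^b\}$ all become concave after subtracting $Ks^2$. The $\omega$-continuity of $g$ and $v$ on $D$ gives $L$ with
\[
|a-a'|\le L\,\omega(|\phi^a(s)-\phi^{a'}(s)|),\qquad|b-b'|\le L\,\omega(|\psi^b(s)-\psi^{b'}(s)|).
\]
Hence Lemma~\ref{l:cross} applies to the families
\[
\phi_t=\phi^{a_0+t(a_1-a_0)}-Ks^2,\qquad\psi_t=\psi^{b_0+t(b_1-b_0)}-Ks^2,\qquad t\in[0,1],
\]
with $\ell_k=\omega^{-1}(\kappa2^{-k})$ and $\kappa=\min\{a_0-a_1,b_1-b_0\}/L$. By Lemma~\ref{l:mod}, $I(\omega)<\infty$, a contradiction.
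\end{proof}

We can now prove the three theorems.

\begin{proof}[Proof of Theorem~\ref{th:rigid}]
Assume ii) and let $z\in[x,y]$. By quasiconvexity, $g\ge g(z)$ on $[z,x]$ or on $[z,y]$. So $z\preceq_gx$ or $z\preceq_gy$, and i) follows.

Assume i) and define $g$ by \eqref{eq:g}. Let $x\preceq_gy$ and $c=g(x)$, and let $Z\subset\{g\ge c\}$ be a connected set containing $x$ and $y$. We must show that $x\le_Ty$.

Suppose first that $x$ minimizes $g$. The sets $\{z\in[x,y]:z\le_Tx\}$ and $\{z\in[x,y]:z\le_Ty\}$ are closed and nonempty, and they cover $[x,y]$. So they share a point $z$. As $g(z)\ge g(x)$, \eqref{eq:strict} gives $f_j(x)=f_j(z)\le f_j(y)$ for all $j$, and \eqref{eq:rep} applies.

Suppose next that $\Omega$ is open and $g(o)<c$ for some $o$. We use the notation of Lemma~\ref{l:const}. For $w\in Z$, the direction $\theta_w$ from $o$ to $w$ lies in $U$, and $z(\theta_w)\in[o,w]$. Since $g(z(\theta_w))=c>g(o)$, \eqref{eq:qcl} forces $z(\theta_w)\le_Tw$. By Lemma~\ref{l:const}, $f_j(z(\theta_w))$ is constant on the connected set $Z$. Using \eqref{eq:strict} and $g(x)=c$, we get
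\[
f_j(x)=f_j(z(\theta_x))=f_j(z(\theta_y))\le f_j(y).
\]
So again $x\le_Ty$.

For general $\Omega$, the preceding arguments apply to the restrictions of $T$, $f_j$ and $g$ to $\inte\Omega$. Let $\epsilon>0$. The set $\{g>c-\epsilon\}$ is open in $\Omega$, hence locally path connected, and it contains $Z$. So it contains a path from $x$ to $y$. Contract this path slightly towards an interior point of $\Omega$. We obtain a path in $\{g>c-\epsilon\}\cap\inte\Omega$ whose end points $x',y'$ satisfy $d_H(T(x),T(x'))<\epsilon$ and $d_H(T(y),T(y'))<\epsilon$. Let $w$ minimize $g$ on this path. By the cases already treated, $w\le_Tx'$ and $w\le_Ty'$. Since $g(x')-g(w)<2\epsilon$, \eqref{eq:strict} gives
\[
f_j(x)\le f_j(x')+\epsilon\le f_j(w)+3\epsilon\le f_j(y')+3\epsilon\le f_j(y)+4\epsilon.
\]
Letting $\epsilon\to0$ completes the proof of ii).

For the last assertions we use only ii), and no assumption on $\omega$. Let $(y_i)$ be dense in $\inte\Omega$. By \eqref{eq:tree}, each set $\{x:x\preceq_gy_i\}$ is a chain of $\le_T$. A minimizer of $g$ lies in all these sets. If $x\in\inte\Omega$ is not a minimizer, the rays from $x$ meet $\{g<g(x)\}$ for a nonempty open set of directions. Choose $y_i\neq x$ in a direction opposite to one of these. By quasiconvexity, $g\ge g(x)$ on $[x,y_i]$, so $x\preceq_gy_i$. Thus the chains cover $\inte\Omega$.

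Finally, if $C\subset\R^m$ is pointed, there is a linear form $\xi$ with $\xi\ge\|\cdot\|$ on $C$. Any two values $w,w'$ of a single-valued $T$ on a chain then satisfy $\|w-w'\|\le|\xi(w)-\xi(w')|$. So the image of the chain lies on a Lipschitz curve parametrized by $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:flex}]
Following the idea of \cite[Section 2]{BF}, we construct two solutions of one differential equation whose inverses differ by a Cantor function. We fit the Cantor set to $\omega$, and then obtain convexity from the squared distance.

Let $\ell_k=\omega^{-1}(2^{-k})$. By Lemma~\ref{l:mod}, $\Sigma:=\sum_k2^k\sqrt{\ell_k}<\infty$. Start with the interval $[0,\sum_k2^k\ell_k]$, of generation $0$. Removing a central open interval of length $\ell_k$ from each of the $2^k$ intervals of generation $k$ gives generation $k+1$. The limit is a Cantor set $E$ of measure zero. Let $\mu$ be its Cantor function: $\mu(0)=0$, and $\mu$ is continuous, nondecreasing, locally constant off $E$, and increases by $2^{-k}$ on each interval of generation $k$. Put
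\[
h(t):=\min\{1,\dist(t,E)\}^{1/2},\qquad\tau_1(t):=\int_0^t\frac{ds}{h(s)},\qquad\tau_2:=\tau_1+\mu.
\]

There is a constant $c$ such that the integral of $1/h$ over any interval of length $\ell\le\ell_0$ whose interior misses $E$ is at most $c\sqrt\ell$. So its integral over an interval of generation $k$ is at most $c\sum_{i\ge k}2^{i-k}\sqrt{\ell_i}\le c\Sigma2^{-k}$. An interval of length $t\in(\ell_{k+1},\ell_k]$ meets at most one interval of generation $k$. Hence the increments of $\tau_1$ and $\tau_2$ over it are at most
\[
(3c\Sigma+1)2^{-k}\le2(3c\Sigma+1)\,\omega(t).
\]
Thus $\tau_1$ and $\tau_2$ are $\omega$-continuous increasing homeomorphisms of $\R$.

Let $G_i=\tau_i^{-1}$. Since $E$ is null and $h=0$ on $E$, the measure $h\,d\tau_i$ is Lebesgue measure. A change of variables gives $\int_s^{s'}h(G_i(t))\,dt=G_i(s')-G_i(s)$, so
\begin{equation}\label{eq:ode}
G_i'=h\circ G_i,\qquad i=1,2.
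\end{equation}
Off $E$ we have $|h'|\le1/(2h)$ almost everywhere, and $h=0$ on $E$. Therefore $|h(t)-h(t')|\le\frac12|\tau_i(t)-\tau_i(t')|$ for all $t,t'$, and $G_i'$ is $\frac12$-Lipschitz.

Choose $o$ with $d(o,p)=1$, and let $q=d(o,\cdot)^2-1$. Since $n\ge2$, there is a smooth compactly supported function $\chi$ such that $\chi(p)=0$ and $dq,d\chi$ are independent at $p$. After scaling, the gradient and the Hessian of $\chi$ have norm at most $1$. Define
\[
f=(u_1,u_2),\qquad u_i:=\tau_i\circ q-\chi.
\]
Both components are $\omega$-continuous and have bounded sublevel sets. For $a,b\in\R$,
\[
\{u_1<a\}\cup\{u_2<b\}=\{q-H\circ\chi<0\},\qquad H(s):=\max\{G_1(a+s),G_2(b+s)\}.
\]
By \eqref{eq:ode}, the two functions in the maximum have equal derivatives wherever they are equal. So $H$ is $C^1$, $0\le H'\le1$, and $H'$ is $\frac12$-Lipschitz. Along a unit speed geodesic, $q-H\circ\chi$ therefore has a locally Lipschitz derivative, and its second derivative is at least $2-\frac12-1>0$ almost everywhere. Hence \eqref{eq:union} holds, and $f$ is $\R^2_+$-quasiconvex-like.

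The image of any neighborhood of $p$ under $(q,\chi)$ contains a square $[0,\epsilon]^2$. Take $t_0\in(0,\epsilon]$ with $\tau_1(t_0)\le\epsilon/2$, and note that $\mu(t_0)>0$. On that neighborhood,
\[
(u_1,u_2-u_1)=(\tau_1(q)-\chi,\mu(q))
\]
takes every value in $[-\epsilon/2,0]\times[0,\mu(t_0)]$. So the image under $f$ has interior points and is not covered by countably many Lipschitz curves. The last claim follows from the last part of the preceding proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
Take $g$ from \eqref{eq:g}. Then $T$ is ordered by $g$, and $x\le_Ty$ implies $g(x)\le g(y)$. So $T$ is scalar provided that, for every $x$, the set $A=\{g<g(x)\}$ has connected complement. We may assume that $A$ contains a point $o$, and we use the notation of Lemma~\ref{l:const}.

For item i), let $U_0$ be the component of $U=\{\rho_A<\infty\}$ containing $\theta_x$. For $\theta\in U_0$, Lemma~\ref{l:const} gives $z(\theta)\le_Tz(\theta_x)\le_Tx$. So $\rho_A$ is bounded on $U_0$. By the continuity of $\rho_A$, the set $U_0$ is closed as well as open in $S$. Since $n\ge2$, $U_0=S$. Thus $M\setminus A$ is homeomorphic to $S\times[0,\infty)$, which is connected.

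For item ii), suppose that the complement of an open convex set $A$ is the union of disjoint nonempty closed sets $E_1,E_2$. A segment with end points outside $E_i$ and a point $z$ in $E_i$ would meet $A$ on both sides of $z$, which is impossible. So the open sets $M\setminus E_i$ are convex, and their closures are two proper closed convex sets covering $M$. This proves the sufficiency.

Conversely, let $M=A_1\cup A_2$ with each $A_i$ proper, closed and convex, and let $u_i=\dist(\cdot,A_i)$. The set $\{u_1<a\}\cup\{u_2<b\}$ equals $M$ if $a,b>0$, and otherwise it equals one of the two convex sublevel sets. So $(u_1,u_2)$ is Lipschitz and $\R^2_+$-quasiconvex-like. It takes incomparable values $(t,0)$ and $(0,t')$ with $t,t'>0$, so it is not scalar.

For item iii), we check the condition in item ii). A Euclidean space is the union of two half-spaces. Let $N$ be a rank one symmetric space of noncompact type. Its curvature is negatively pinched, so by Anderson's theorem~\cite{Anderson} each closed subset of its sphere at infinity is the limit set of a closed convex set. Apply this to an equator, and let $A$ be the open $1$-neighborhood of the resulting set. Radial projection from a point of that set maps $N\setminus A$ onto the complement of the equator. So $N\setminus A$ is disconnected, and $N$ is the union of two proper closed convex sets, as above. Such a cover of a factor of $M$ gives one of $M$ by taking products.

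Now suppose that all de Rham factors of $M$ are of noncompact type and have rank at least two. We use three results of Kleiner and Leeb on the spherical building $\partial_\infty M$.
\begin{itemize}
\item The limit set of a closed convex set is convex for the Tits metric \cite[Lemma 2.3]{KL06}.
\item A convex subset containing an apartment is a top-dimensional subbuilding \cite[Proposition 3.10.3]{KL97}.
\item For $M$ as above, a top-dimensional subbuilding which is closed in the cone topology, and does not lie in the boundary of a proper totally geodesic subspace, is all of $\partial_\infty M$ \cite[Theorem 3.1]{KL06}.
\end{itemize}
Let $M=A_1\cup A_2$ with each $A_i$ closed and convex. The two limit sets are closed and cover $\partial_\infty M$. So one of them, say the limit set $B$ of $A_1$, has interior points in the cone topology. Then $B$ does not lie in the boundary of a proper totally geodesic subspace. It suffices to find an apartment in $B$, for then $B=\partial_\infty M$ and $A_1=M$.

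Write $(c,\theta)$ for the point of the chamber $c$ whose type is $\theta\in\Delta$, where $\Delta$ is the model chamber. Since regular points are dense, there is a nonempty open set $W$ in the manifold of chambers such that
\[
V:=\{\theta\in\Delta:(c,\theta)\in B\text{ for all }c\in W\}
\]
contains an interior point $\theta_0$ of $\Delta$. The set $V$ is closed and convex. The chambers containing a given panel form a sphere of positive dimension. Hence each panel of each $c\in W$ lies in another chamber $c'\in W$. In a common apartment, $(c,\theta)$ and $(c',\theta)$ are mirror images in the wall of this panel. They are not antipodal, since there is no rank one factor. Their midpoint is the orthogonal projection of $(c,\theta)$ to the wall, and it lies in $c$ because the dihedral angles of $\Delta$ are at most $\pi/2$. Thus $V$ is invariant under the projections to the walls of $\Delta$.

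Each vertex of $\Delta$ makes an acute angle with $\theta_0$. So the cyclic projections of $\theta_0$ to the walls through that vertex converge to the vertex. Therefore $V$ contains all the vertices, and $V=\Delta$. This means that $B$ contains every chamber in $W$. The chambers opposite to a given one are dense, so $W$ contains two opposite chambers. Their convex hull is an apartment contained in $B$.
\end{proof}

\begin{remark}
For the GVEP of \cite{BBF}, the theorems apply with $T=F(x,\cdot)$ and $C=C(x)$, and no regularity in $x$ is needed. Consider the vector optimization problem of \cite[Remark 3.1]{BBF}, where $F(x,y)=f(y)-f(x)$ and $C(x)=\R^m_+$. Let $\Omega=M$, let $f$ be locally $\frac12$-H\"older, and let one component of $f$ have bounded sublevel sets. By Theorem~\ref{th:global}, hypothesis {\bf h3} holds if and only if all the components of $f$ are nondecreasing functions of a single continuous quasiconvex function. The objectives then never conflict, so {\bf h3} is much stronger than componentwise quasiconvexity. On $SL(k,\R)/SO(k)$ with $k\ge3$, the boundedness assumption can be dropped. By Theorem~\ref{th:flex}, both statements fail for every H\"older exponent below $\frac12$.
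\end{remark}

\section{Final remarks}\label{sec4}
The regularity threshold for quasiconvex-like mappings is the same on all Hadamard manifolds of dimension at least two. The geometry matters only through the branching of the tree of level sets. Two questions are left open. Our examples with $I(\omega)<\infty$ have two-dimensional image, and we do not know the largest possible dimension of the image for given $n$ and $\omega$. We also do not know whether item iii) of Theorem~\ref{th:global} extends to all Hadamard manifolds with cocompact isometry group.

\end{document}
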